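# Strong Demographic Parity Beyond Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar score, the disparity of the threshold classifiers between two groups equals the fraction of predictions that change when one group is transported to the other. We determine what replaces this identity for multi-class scores and learned representations. Suppose that the downstream decision rules have dual VC dimension $d$, and that every conjunction of $d$ rules has disparity at most $\varepsilon$. Then a single post-processing step makes the output exactly independent of the sensitive attribute, and changes at most a fraction $\varepsilon^{1/d-o(1)}$ of the predictions of every rule. For linear rules the bound is $262\,\varepsilon^{1/d}$. Neither the number of rules nor the exponent can be improved. A second method never sees the attribute, and has the optimal exponent in the trade-off between prediction changes and remaining dependence. No assumption is made on the distributions.

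## 1 INTRODUCTION

The output of a machine learning model is often computed once and used many times. Diagnostic probabilities, credit profiles and text embeddings are passed to decision makers who apply rules of their own. The provider of the model would like all of these decisions to be fair without knowing the rules in advance.

Jiang et al. (2019) addressed this need with *strong demographic parity* (SDP), which requires the output itself to be independent of the sensitive attribute. Their method rests on an identity for scalar outputs (their Proposition 1). The Wasserstein-1 distance between two groups equals both the average disparity of the threshold classifiers and the average fraction of predictions changed by optimal transport. An audit of the downstream decisions therefore reveals the cost of SDP.

This argument uses the order of the real line. It does not cover a score over three classes, a multi-task score or a representation. Could such an output be almost fair for every downstream rule, and yet be far from every output that satisfies SDP?

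In this paper, we show that it can, and we identify the audit that excludes this possibility. One must examine conjunctions of $d$ rules, where $d$ is the dual VC dimension of the family. Small disparity on these conjunctions guarantees one repair that is cheap for all rules at once, and we find the optimal exponent in this guarantee. In particular, a score over $K$ classes is certified by auditing decisions with $K$ actions, and is not certified by auditing decisions with $K-1$ actions. We also give a method that uses no sensitive information in training or at test time. The main tool is a quantitative form of a theorem of Frankl and Pach (1983), with the same exponent as the Sauer–Shelah lemma.

## 2 STRONG DEMOGRAPHIC PARITY FOR GENERAL OUTPUTS

Let $A$ be a sensitive attribute with finitely many values, of probabilities $p_a>0$. Let $S$ be a model output in a standard Borel space $\Omega$. We write $\mu_a$ for the law of $S$ given $A=a$, and $\mu=\sum_a p_a\mu_a$.

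Decisions are made by *rules* from a family $\mathcal H$ of measurable functions $h:\Omega\to\{0,1\}$. The *dimension* of $\mathcal H$ is its dual VC dimension, that is, the largest $d$ such that some $d$ rules realize all $2^d$ patterns. The *linear rules* on $\mathbb R^d$ are the indicators of $\{f>0\}$ and $\{f\ge0\}$ with $f$ affine. They have dimension $d$.

The level sets of a tuple $\mathbf h=(h_1,\dots,h_N)$ are its *cells*. We write $\sigma_{\mathbf h}$ for the image on $\{0,1\}^N$ of a signed measure $\sigma$. If $\mathcal H$ has dimension $d$, the support of $\sigma_{\mathbf h}$ has VC dimension at most $d$.

The *disparity of order $r$* is
$$
\varepsilon_r(\nu,\nu')=\sup_{h_1,\dots,h_r\in\mathcal H}\Big|\int h_1\cdots h_r\,d(\nu-\nu')\Big|,\qquad 
\varepsilon_r=\sum_a p_a\,\varepsilon_r(\mu_a,\mu).
$$
Repetitions are allowed, so it is nondecreasing in $r$.

A *repair* is an output $\tilde S\in\Omega$ generated from $(A,S)$ and independent randomness. It is *blind* if it does not use $A$. Writing $\tilde\mu_a,\tilde\mu$ for its laws, we define its cost and its remaining dependence by
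$$
\mathrm{cost}=\sup_{h\in\mathcal H}\mathbb P\big(h(\tilde S)\ne h(S)\big),\qquad 
\mathrm{dep}=\sum_a p_a\,\mathrm{TV}(\tilde\mu_a,\tilde\mu).
$$
The repair is *exact* if $\mathrm{dep}=0$, which is SDP. The cost also bounds the change in accuracy of every rule on every task.

Let $\Gamma(\nu,\nu')$ be the set of couplings, and put $\pi[h]=\pi\{(s,s'):h(s)\ne h(s')\}$. A *prior* $\Pi$ is a distribution on rules, indexed by a standard Borel space so that $h(s)$ is jointly measurable. We define
$$
\mathcal W_{\mathcal H}(\nu,\nu')=\inf_{\pi\in\Gamma(\nu,\nu')}\sup_{h\in\mathcal H}\pi[h],\qquad 
\mathcal W_\Pi(\nu,\nu')=\inf_{\pi\in\Gamma(\nu,\nu')}\mathbb E_{h\sim\Pi}\,\pi[h].
$$
The second quantity is the Wasserstein-1 distance for the pseudometric $\Pi\{h:h(s)\neq h(s')\}$. The average joint disparity of $N$ rules is
$$
D_N=\mathbb E_{\mathbf h\sim\Pi^N}\mathrm{TV}(\nu_{\mathbf h},\nu'_{\mathbf h}).
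$$
In this notation, the identity of Jiang et al. (2019) reads $\mathcal W_\Pi=D_1$ for uniformly distributed thresholds on $[0,1]$.

## 3 WASSERSTEIN POST-PROCESSING FOR ALL RULES AT ONCE

Our main result is the following.

**Theorem 1.** *Let $\mathcal H$ have dimension $1\le d<\infty$, and let $k>d$ be real. There is a constant $C=C(d,k)$ such that:*

*(i) For all probability measures $\nu,\nu'$,*
$$
\varepsilon_d(\nu,\nu')/d\;\le\;\mathcal W_{\mathcal H}(\nu,\nu')\;\le\;C\,\varepsilon_d(\nu,\nu')^{1/k}.
$$
*Every $(A,S)$ has an exact repair with $\mathrm{cost}\le C\varepsilon_d^{1/k}$.*

*(ii) For every $c\in(0,1]$ there is a blind repair, determined by $\mathcal H$, $\mu$ and $c$ alone, such that $\mathrm{cost}\le c$ and, for every attribute $A$, $\mathrm{dep}\le Cc^{-k}\varepsilon_d$.*

*(iii) For the linear rules on $\mathbb R^d$ with $d\ge2$, one can take $k=d$. The upper bounds become $262\,\varepsilon_d^{1/d}$ in (i) and $(11/c)^d\varepsilon_d$ in (ii).*

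*In each case the repaired output has law $\mu$.*

The bounds do not depend on the number or sizes of the groups. We prove them in Sections 3.1 and 3.2, and prove their optimality in Section 3.3.

### 3.1 FROM DISPARITY TO WASSERSTEIN-1 DISTANCE

**Preliminary.** We use the following theorem of Haussler, Littlestone and Warmuth (1994). If $\mathcal C\subseteq\{0,1\}^n$ has VC dimension at most $d$, then the graph joining the points of $\mathcal C$ at Hamming distance one has an orientation with all out-degrees at most $d$. Charging each edge to its tail gives, for every $w:\mathcal C\to[0,\infty)$,
$$
\sum_{\text{edges }xy}\min\{w(x),w(y)\}\le d\sum_{x\in\mathcal C}w(x).\tag{1}
$$

A standard minimax argument turns guarantees under every prior into a guarantee for every rule. Fix a Polish topology generating the measurable sets of $\Omega$. Then $\Gamma(\nu,\nu')$ is weakly compact. On this set, the map $\pi\mapsto\int u(s)v(s')\,d\pi$ is continuous for all bounded measurable $u,v$. Indeed, the marginals are fixed, so $u$ and $v$ can be approximated in $L^1$ by bounded continuous functions. In particular, $\pi\mapsto\pi[h]$ is continuous.

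**Lemma 1.** *Let $\mathcal K\subseteq\Gamma(\nu,\nu')$ be closed and convex. Suppose that for every finitely supported prior, some $\pi\in\mathcal K$ has $\mathbb E_h\pi[h]\le c$. Then some $\pi\in\mathcal K$ has $\pi[h]\le c$ for all $h\in\mathcal H$.*

*Proof.* By the minimax theorem, any finitely many of the closed sets $\{\pi\in\mathcal K:\pi[h]\le c\}$ intersect. By compactness, all of them intersect. ∎

**Composition of Parity.** The next two lemmas show that parity for conjunctions of $d$ rules implies parity for every function of $N$ rules, with a polynomial loss.

**Lemma 2.** *Let $k>d\ge1$. If the support of $\sigma:\{0,1\}^N\to\mathbb R$ has VC dimension at most $d$, then*
$$
\|\sigma\|_1\le C(d,k)\,N^k\max_{|U|\le d}\Big|\sum_x\sigma(x)\prod_{i\in U}x_i\Big|.
$$

**Lemma 3.** *Let $\mathbf h$ consist of $N$ linear rules on $\mathbb R^d$. For each $U\subseteq[N]$ with $|U|\le d$ one can choose a cell $K_U$ of $(h_i)_{i\in U}$, possibly empty, such that every finite signed measure $\sigma$ satisfies*
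$$
\|\sigma_{\mathbf h}\|_1\le\sum_{|U|\le d}2^{|U|}\,|\sigma(K_U)|.
$$

The proofs are given in Appendices A and B. Taking $\sigma=\nu-\nu'$ in Lemma 2 gives
$$
\mathrm{TV}(\nu_{\mathbf h},\nu'_{\mathbf h})\le CN^k\varepsilon_d(\nu,\nu').\tag{2}
$$
For linear rules, $|\sigma(K_U)|$ is at most $\varepsilon_d(\nu,\nu')$. It is also at most the total variation distance between the images of $\nu$ and $\nu'$ under $(h_i)_{i\in U}$. Since $\sum_{j\le d}\binom Nj\le(eN/d)^d$ for $N\ge d$, Lemma 3 gives
$$
\mathrm{TV}(\nu_{\mathbf h},\nu'_{\mathbf h})\le\Big(\frac{2eN}{d}\Big)^d\varepsilon_d(\nu,\nu'),\qquad 
D_N\le\Big(\frac{2eN}{d}\Big)^dD_d\qquad(N\ge d).\tag{3}
$$

**Fair Post-Processing.** Joint disparities control transport through the following lemma, proved in Appendix C.

**Lemma 4.** *If $\mathcal H$ has dimension $d$, then for every prior*
$$
\mathcal W_\Pi(\nu,\nu')\le 6d\sum_{N=2,4,8,\dots}\frac{D_N}{N}.
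$$

For $k>1$ and $N_0>0$, summing the geometric series on each side of $N_0$ gives
$$
\sum_{N=2,4,8,\dots}\frac{\min\{1,(N/N_0)^k\}}{N}\le\Big(2+\frac1{1-2^{1-k}}\Big)\frac1{N_0}.\tag{4}
$$
We first obtain the direct analogue of the scalar identity.

**Proposition 1.** *For every prior on the linear rules of $\mathbb R^d$, $d\ge2$, and all $\nu,\nu'$,*
$$
D_d/d\le\mathcal W_\Pi(\nu,\nu')\le131\,D_d^{1/d}.
$$

*Proof.* Every coupling satisfies $\mathrm{TV}(\nu_{\mathbf h},\nu'_{\mathbf h})\le\sum_i\pi[h_i]$, which gives the lower bound.

Put $u=D_d^{1/d}$. If $u=0$, all $D_N$ vanish and Lemma 4 applies directly. Since $\mathcal W_\Pi\le1$, we may therefore assume $0<u<1/131$. We have $D_N\le D_d$ for $N<d$. By (3), for all $N$,
$$
D_N\le u^d+\min\{1,(N/N_0)^d\},\qquad N_0=d/(2eu).
$$
Lemma 4 and (4) give $\mathcal W_\Pi\le6du^d+48eu\le131u$. ∎

*Proof of Theorem 1(i) and its linear case.* The lower bound follows from the same union bound as in Proposition 1.

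Write $\varepsilon=\varepsilon_d(\nu,\nu')$. Combining (2), Lemma 4 and (4) with $N_0=(C\varepsilon)^{-1/k}$ gives $\mathcal W_\Pi\le C'\varepsilon^{1/k}$ for every prior. This also holds for $\varepsilon=0$, since then all $D_N$ vanish. For linear rules we have $D_d\le2^d\varepsilon$, so Proposition 1 gives $\mathcal W_\Pi\le262\,\varepsilon^{1/d}$. For finitely supported priors the infimum in $\mathcal W_\Pi$ is attained. Lemma 1 therefore yields one coupling that satisfies the same bound for every rule.

Choose such a coupling $\pi_a\in\Gamma(\mu_a,\mu)$ for each group. Given $A=a$ and $S$, draw $\tilde S$ from the conditional law under $\pi_a$. Then $\tilde S$ has law $\mu$ in every group. By Jensen's inequality,
$$
\mathrm{cost}\le C'\sum_ap_a\,\varepsilon_d(\mu_a,\mu)^{1/k}\le C'\varepsilon_d^{1/k}.
$$
The linear case is identical, with $k=d$ and $C'=262$. ∎

### 3.2 DEMOGRAPHICALLY-BLIND POST-PROCESSING

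The blind method draws $N$ rules at random. It then replaces an output by the output of a random individual who receives the same $N$ decisions.

*Proof of Theorem 1(ii) and its linear case.* Let $N=\lfloor2d/c\rfloor$. For an $N$-tuple $\mathbf h$ define
$$
\pi_{\mathbf h}=\sum_{Q}\frac{\mu|_Q\otimes\mu|_Q}{\mu(Q)}\in\Gamma(\mu,\mu),
$$
where $Q$ ranges over the cells of positive mass. Let $\mathcal K$ be the closed convex hull of these couplings.

Draw $h_1,\dots,h_{N+1}$ independently from a finitely supported prior, and let $\mathbf h$ consist of the first $N$. If $h_{N+1}$ splits $Q$ into $Q_0$ and $Q_1$, then
$$
\pi_{\mathbf h}[h_{N+1}]=\sum_Q\frac{2\mu(Q_0)\mu(Q_1)}{\mu(Q)}\le2\sum_Q\min\{\mu(Q_0),\mu(Q_1)\}.
$$
The last sum is the contribution of direction $N+1$ to the left side of (1), with weights given by the image of $\mu$ on $\{0,1\}^{N+1}$. By exchangeability, its expectation is at most $d/(N+1)$. Lemma 1 thus gives $\pi\in\mathcal K$ with $\pi[h]\le2d/(N+1)\le c$ for all $h$. We draw $\tilde S$ given $S$ according to $\pi$.

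Let $A$ be any attribute, and let $w$ be the density of $\mu_a-\mu$ with respect to $\mu$. It is bounded because $\mu_a\le\mu/p_a$. For every measurable $B$,
$$
\int w(s)\mathbf 1_B(s')\,d\pi_{\mathbf h}=\sum_Q(\mu_a-\mu)(Q)\,\mu(B\mid Q)\le\mathrm{TV}\big((\mu_a)_{\mathbf h},\mu_{\mathbf h}\big).
$$
The left side is continuous and affine in the coupling, and at $\pi$ it equals $\tilde\mu_a(B)-\tilde\mu(B)$. Hence
$$
\mathrm{TV}(\tilde\mu_a,\tilde\mu)\le\sup_{\mathbf h}\mathrm{TV}\big((\mu_a)_{\mathbf h},\mu_{\mathbf h}\big).
$$
The claims follow from (2) and (3), using $d\le N\le2d/c$ and $4e<11$. ∎

**Remark 1.** The last argument applies to the laws of $S$ given any two events of positive probability. Taking the events $\{A=a,Y=y\}$ and $\{Y=y\}$ for a label $Y$, the same repair turns approximate equalized odds for conjunctions of $d$ rules into approximate equalized odds for all measurable classifiers.

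### 3.3 OPTIMAL TRADE-OFFS

**Theorem 2.** *Let $r\ge1$. The following examples exist with two equally likely groups.*

*(a) For any family consisting of $r+1$ rules that realize all patterns, there is $(A,S)$ with $\varepsilon_r=0$ such that every exact repair has $\mathrm{cost}\ge1/(2r+2)$.*

*(b) For the linear rules on $\mathbb R^d$ with $d>r$, and every $\varepsilon>0$, there is $(A,S)$ with $\varepsilon_r\le\varepsilon$ such that every exact repair has $\mathrm{cost}\ge1/(2r+2)$.*

*(c) For the linear rules on $\mathbb R^d$, there is $c_{d,r}>0$ such that the following holds for all $0<\varepsilon\le\delta\le1/4$. For some $(A,S)$ with $\varepsilon_r\le\varepsilon$, every exact repair has $\mathrm{cost}\ge c_{d,r}\,\varepsilon^{1/d}$. For another $(A,S)$ with $\varepsilon_r\le\varepsilon$, every blind repair with $\mathrm{dep}\le\delta$ has $\mathrm{cost}\ge c_{d,r}(\varepsilon/\delta)^{1/d}$.*

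Theorems 1(i) and 2(a) give a characterization. Small disparity of order $r$ guarantees a cheap exact repair, for $\mathcal H$ and all its subfamilies, if and only if $r$ is at least the dimension of $\mathcal H$. Part (b) shows that for linear rules this order is necessary even when the whole family is audited. Part (c) shows that no fixed higher order improves the exponents.

*Proof.* All the examples have the following form. A function $\chi:\Omega\to\{\pm1\}$ is the parity of $q$ rules and has mean zero under $\mu$. The attribute $A\in\{\pm1\}$ is uniform, and $\mu_\pm=(1\pm t\chi)\mu$ for some $t\in(0,1]$. Then $\mathbb E[A\mid S]=t\chi(S)$.

If $t=1$, or if the repair is blind, we have $\mathbb E[A\chi(\tilde S)]=t\,\mathbb E[\chi(S)\chi(\tilde S)]$. In either case,
$$
\mathrm{dep}=\tfrac12\mathrm{TV}(\tilde\mu_+,\tilde\mu_-)\ge\tfrac12\mathbb E[A\chi(\tilde S)]\ge t\big(\tfrac12-q\cdot\mathrm{cost}\big).\tag{5}
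$$

(a) Take $t=1$ and $q=r+1$. Choose one point for each pattern, and let $\mu$ be uniform on these points. Any $r$ of the rules are jointly independent of $\chi$, so $\varepsilon_r=0$. Now apply (5).

(b) Take $t=1$, $q=r+1$ and $M=q^2+1$. Let $S_i=\xi_iM^{T_i}$ for $i\le q$, and $S_i=0$ otherwise. Here the $\xi_i\in\{\pm1\}$ and $T_i\in[n]$ are independent and uniform. Let $\chi$ be the parity of the rules $\mathbf 1\{s_i>0\}$, $i\le q$.

Consider an affine function $f(S)=a_0+\sum_{i\le q}a_iS_i$. Call $T$ *bad* for $f$ if two nonzero terms have absolute values with ratio in $[1/q,q]$. Since $M>q^2$, this has probability at most $\binom{q+1}2/n$. If $T$ is not bad, then either all terms vanish or the largest outweighs all the others together. Given such a $T$, the rule depends on at most one $\xi_i$.

If $T$ is not bad for any of $r$ rules, their conjunction depends on at most $q-1$ signs. It is then conditionally uncorrelated with $\chi$. Thus $\varepsilon_r\le r\binom{q+1}2/n$. Take $n$ large and apply (5).

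(c) We use a stretched grid, as in Bukh, Matoušek and Nivasch (2011). Lemma 5 in Appendix D provides a grid of $n^d$ points on which every conjunction of $r$ linear rules is a disjoint union of at most $b_d^{\,r}$ boxes. The constant $b_d\geq 1$ does not depend on $n$.

Let $n$ be even and $\mu$ uniform on the grid. Let $\chi$ be the parity of the $q=d(n-1)$ coordinate thresholds placed between consecutive grid values. This is a checkerboard coloring, whose sum over any box is $0$ or $\pm1$. Hence $\varepsilon_r\le t\,b_d^{\,r}/n^d$.

Choose the least even $n\geq 2$ for which this is at most $\varepsilon$. If $t\ge\varepsilon$, then $n\le3(t\,b_d^{\,r}/\varepsilon)^{1/d}$. With $t=1$, (5) gives $\mathrm{cost}\ge1/(2dn)$ for exact repairs. With $t=4\delta$, it gives $\mathrm{cost}\ge1/(4dn)$ for blind repairs with $\mathrm{dep}\le\delta$. ∎

Taking $n=2$ and $t\to0$ in the last example shows that a repair that is both blind and exact can cost at least $1/(2d)$, however small the disparity. The remaining dependence in Theorem 1(ii) is therefore unavoidable.

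### 3.4 MULTI-CLASS SCORES

Let $S$ be a probability vector over $K\ge3$ classes. An *$m$-action problem* consists of loss vectors $L_1,\dots,L_m\in\mathbb R^K$. Its decision $\phi_L(s)$ is the least $j$ minimizing $\langle L_j,s\rangle$. For $K=m=2$ this is thresholding. Put
$$
\Delta_m=\sum_ap_a\sup_{L,j}\big|\mathbb P(\phi_L(S)=j\mid A=a)-\mathbb P(\phi_L(S)=j)\big|,
$$
where the supremum is over $m$-action problems and their actions.

**Corollary 1.** *There is an exact repair that, for every $m$ and every $m$-action problem, changes at most a fraction $262\binom m2\Delta_K^{1/(K-1)}$ of the decisions. The exponent is optimal.*

*If $2\le m<K$, there are scores with $\Delta_m$ arbitrarily small for which every exact repair changes at least a fraction $1/(2m)$ of the decisions in some two-action problem.*

*Proof.* Identify the affine hull of the simplex with $\mathbb R^{K-1}$. Each set $\{\phi_L=j\}$ is a conjunction of $m-1$ linear rules.

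Conversely, every affine function on the simplex has the form $\langle L_i,\cdot\rangle$. Given a conjunction of $m-1$ linear rules, list first the vectors of its strict inequalities, then the zero vector, then the vectors of its weak inequalities. The conjunction is the decision region of the zero vector. Thus $\Delta_m=\varepsilon_{m-1}$.

Each $\phi_L$ is determined by $\binom m2$ linear rules, so Theorem 1(iii) gives the upper bound. The examples of Theorem 2(b) and (c) have finite support and can be mapped affinely into the simplex. ∎

For example, a three-class score can be arbitrarily close to fair for every two-action problem, while any repair achieving SDP changes a quarter of the decisions in one of them.

### 3.5 GENERALIZATION

The blind repair can be learned from outputs alone, without labels or sensitive attributes.

> **Algorithm 1: Blind Post-Processing**
>
> **Input:** outputs $s^1,\dots,s^n$ and a budget $c\in(0,1]$.
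>
> 1. Set $N=\lfloor2d/c\rfloor$. Define $\pi_{\mathbf h}$ as in Section 3.2, using the empirical distribution.
> 2. Find a distribution $\Lambda$ on $N$-tuples minimizing $\max_h\mathbb E_{\mathbf h\sim\Lambda}\pi_{\mathbf h}[h]$. Keeping one rule for each labeling of the sample makes this a finite linear program.
>
> **Return:** the map that, given $s$, draws $\mathbf h\sim\Lambda$ and outputs a uniformly chosen sample point in the cell of $s$, or $s^1$ if there is none.

**Proposition 2.** *Run Algorithm 1 for the linear rules on $\mathbb R^d$, $d\ge2$, on $n$ independent draws from $\mu$. For a new individual, the resulting repair always has $\mathrm{dep}\le(11/c)^d\varepsilon_d$. With probability at least $1-\beta$ over the sample,*
$$
\mathrm{cost}\le c+C_d\sqrt{\frac{c^{-d}+\log(1/\beta)}{n}}.
$$

*Proof.* Given $\mathbf h$, the repair depends on $S$ only through its cell. The first claim therefore follows from (3).

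By Section 3.2, the empirical cost is at most $c$. The repair is a mixture of maps $T$ that are constant on the cells of $N$ rules. For such a map, $\{s:h(s)\ne h(T(s))\}$ is a union of cells of $N+1$ linear rules. By the Sauer–Shelah lemma, such unions cut at most
$$
(v+1)^{(d+1)(N+1)}\,2^{(N+2)^d}
$$
subsets out of any $v$ points. Their VC dimension is therefore $V=O_d(N^d)$.

With probability at least $1-\beta$, empirical and true probabilities differ by $O(\sqrt{(V+\log(1/\beta))/n})$ uniformly over a class of VC dimension $V$ (Devroye and Lugosi, 2001). Averaging over $T$ gives the second claim. ∎

## 4 RELATED WORK

The closest literature falls into three groups.

The first constructs fair predictors by optimal transport. Following Jiang et al. (2019), Chiappa et al. (2020) treated multivariate outputs. Chzhen et al. (2020) and Le Gouic et al. (2020) characterized optimal fair regression, and Xian et al. (2023) characterized optimal fair multi-class classification. These results optimize one fixed loss or transport cost. Gaucher et al. (2023) and Divol and Gaucher (2024) studied when one scalar fair score is optimal at every threshold. To our knowledge, no earlier result bounds the prediction changes of all downstream rules in terms of their disparity for outputs that are not scalar.

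The second concerns fairness against a restricted class of downstream models, as in adversarial representation learning (Madras et al., 2018). Dwork and Ilvento (2019) showed that fairness need not survive composition. Ravfogel et al. (2023) showed that a multi-class linear model can recover an attribute hidden from binary linear models. Equations (2) and (3) and Theorem 2 locate the order at which such failures stop. Jovanović et al. (2023) certify representations by restricting them to finitely many cells, using an encoder trained with sensitive attributes.

The third compares distributions through their low-dimensional images. Frankl and Pach (1983) proved, in the language of null designs, that a signed measure on a class of VC dimension $d$ is determined by its moments of degree at most $d$. Yang, Hanneke and Carbonell (2013, 2015) used the same phenomenon to identify priors in transfer learning, and gave quantitative comparisons with a larger loss. Theirs is the closest published work to Lemma 2 that we know. Goaoc et al. (2015) bound the size of inclusion–exclusion formulas for general set systems.

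Carlier et al. (2025) and Niles-Weed and Shkrob (2026) compare the Euclidean Wasserstein distance with its sliced versions. By Crofton's formula, the Euclidean metric on a ball corresponds to one particular prior on hyperplanes. Theorem 2(b) shows that no comparison through single hyperplanes holds uniformly over priors. For $d=2$, this is essentially the instability of the Radon transform found by Zaitsev (1994).

Our proofs use several known ideas. The resampling estimate in Section 3.2 comes from the packing argument of Haussler (1995). The passage from priors to all rules parallels the reweighting of Chazelle and Welzl (1989). Lemma 3 is a form of the cone decompositions of Varchenko and Gelfand (1987) and Lawrence (1991). Lemma 4 applies dyadic chaining to the one-inclusion predictor of Haussler et al. (1994).

## 5 CONCLUSIONS

We showed that the link between disparity and prediction changes extends from thresholds to every family of rules of finite dual VC dimension. This dimension gives both the number of rules that must be audited jointly and the worst-case exponent in the cost of repair. We gave one method that achieves SDP exactly, and another that needs no sensitive information at any stage.

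For linear rules the bounds are optimal up to factors depending on the dimension. For general families they hold for every $k>d$ and can fail for every $k<d$. We do not know whether they always hold at $k=d$.

# Appendix

## A Composition for General Rules

We prove Lemma 2. Write $m_U=\sum_x\sigma(x)\prod_{i\in U}x_i$ and $\varepsilon=\max_{|U|\le d}|m_U|$. Let $\sigma_J$ be the marginal of $\sigma$ on $J\subseteq[N]$. A *subcube* $B$ is obtained by fixing some coordinates, and $|B|$ denotes their number.

**Step 1: Few coordinates.** We claim that $|m_U|\le z^{|U|}\varepsilon$ for all $U$, where $z=2d+2$. This is clear for $|U|\le d$.

Otherwise choose $V\subseteq U$ with $|V|=d+1$. Some pattern $b\in\{0,1\}^V$ does not occur in the support. Hence
$$
\prod_{i\in U\setminus V}x_i\prod_{i\in V:\,b_i=1}x_i\prod_{i\in V:\,b_i=0}(1-x_i)=0
$$
on the support. Expanding, summing against $\sigma$ and using induction, we get
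$$
|m_U|\le\sum_{\emptyset\ne I\subseteq V}|m_{U\setminus I}|\le z^{|U|}\big((1+1/z)^{d+1}-1\big)\varepsilon\le z^{|U|}\varepsilon.
$$
Inclusion–exclusion now gives
$$
\|\sigma_J\|_1\le\sum_{U\subseteq J}2^{|U|}|m_U|\le(4d+5)^{|J|}\varepsilon.\tag{6}
$$
This proves the lemma for $N\le2d$. From now on assume $N>2d$.

**Step 2: Deleting coordinates.** Let $w\ge0$ be a function on subcubes that vanishes on those disjoint from the support. Suppose that for some $\gamma\in[1,2]$, whenever a coordinate splits a subcube $Q$ into halves $Q_0,Q_1$,
$$
w(Q_0)+w(Q_1)-w(Q)\le\gamma\min\{w(Q_0),w(Q_1)\}.\tag{7}
$$
Let $\Psi(J)$ be the sum of $w$ over the $2^{|J|}$ subcubes that fix exactly the coordinates in $J$. The projection of the support on $J$ has VC dimension at most $d$. By (7) and (1),
$$
\sum_{i\in J}\big(\Psi(J)-\Psi(J\setminus\{i\})\big)\le\gamma d\,\Psi(J).
$$
If $n=|J|>2d$, some $i\in J$ therefore satisfies
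$$
\Psi(J)\le\frac n{n-\gamma d}\,\Psi(J\setminus\{i\})\le e^{\gamma d/(n-2d)}\,\Psi(J\setminus\{i\}).
$$
Repeating this, we find $J_0\subseteq J$ with $|J_0|=2d$ and
$$
\Psi(J)\le(e|J|)^{\gamma d}\,\Psi(J_0).\tag{8}
$$

The function $w(Q)=|\sigma(Q)|$ satisfies (7) with $\gamma=2$. Together, (6) and (8) show that every subcube satisfies
$$
|\sigma(B)|\le C_1(1+|B|)^{2d}\varepsilon,\qquad C_1=\big(e(4d+5)\big)^{2d}.\tag{9}
$$

**Step 3: Halving the exponent.** The value $\gamma=2$ arises because the two halves can cancel. We limit this cancellation with a maximal function. Fix $p\in(d/k,1)$. Choose $\lambda\in(0,1)$ close enough to $1$ that $\kappa=(1-\lambda)^{1-p}$ satisfies $(1+\kappa)d\le kp$. Define
$$
M(Q)=\max_B\lambda^{|B|}\,|\sigma(Q\cap B)|,
$$
where $B$ ranges over all subcubes. We show that $w=M^p$ satisfies (7) with $\gamma=1+\kappa$.

Label the halves so that $u=M(Q_0)\ge v=M(Q_1)$. The case $u=0$ is trivial. Let $B$ attain the maximum for $Q_0$. Using $B$ for $Q$ gives $M(Q)\ge u-v$. Adding to $B$ the constraint that defines $Q_0$ within $Q$ gives $M(Q)\ge\lambda u$. Thus $M(Q)\ge u-y$, where
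$$
y=\min\{v,(1-\lambda)u\}\le v^p\big((1-\lambda)u\big)^{1-p}.
$$
Since $(1-y/u)^p\ge1-y/u$, we obtain
$$
u^p-M(Q)^p\le y\,u^{p-1}\le\kappa v^p.
$$
This is (7) with $\gamma=1+\kappa$.

For this choice of $w$, we have $\Psi([N])=\sum_x|\sigma(x)|^p\ge\|\sigma\|_1^p$. If $|Q|=2d$, then (9) gives
$$
M(Q)\le C_2\varepsilon,\qquad C_2=C_1\sup_{j\ge0}\lambda^j(1+2d+j)^{2d}<\infty.
$$
By (8),
$$
\|\sigma\|_1^p\le(eN)^{(1+\kappa)d}\,4^d\,(C_2\varepsilon)^p\le(eN)^{kp}\,4^d\,(C_2\varepsilon)^p.
$$
Taking $p$-th roots completes the proof. ∎

## B Composition for Linear Rules

We prove Lemma 3. Both sides depend only on $\sigma_{\mathbf h}$, so we may assume that $\sigma$ is supported on one fixed point from each nonempty cell. Shift the affine functions slightly so that none vanishes at these points and no decision at these points changes. After a further small perturbation, their zero sets $H_1,\dots,H_N$ are hyperplanes in general position. Such an arrangement has exactly $\sum_{j\le d}\binom Nj$ open cells, and we regard $\sigma$ as a signed measure on them.

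Fix a point $o$. For $|U|\le d$, let $z_U$ be the point of $\bigcap_{i\in U}H_i$ nearest to $o$. We choose $o$ so that $z_U\notin H_j$ whenever $j\notin U$. This is automatic for $|U|=d$. For $|U|<d$, each such condition excludes only a hyperplane of choices of $o$.

Write $z_U-o=\sum_{i\in U}\lambda_in_i$, where $n_i$ is a normal to $H_i$. No $\lambda_i$ vanishes, since otherwise $z_{U\setminus\{i\}}=z_U\in H_i$. Define
$$
K_U=\{z:\lambda_i\langle n_i,z-z_U\rangle>0\text{ for all }i\in U\}.
$$
This set has the same $\sigma$-mass as the cell of the original rules with the same pattern on $U$. On its closure, $\langle z_U-o,z-z_U\rangle\ge0$. Hence $z_U$ is the unique point of $\overline{K_U}$ nearest to $o$.

Exactly $2^{|U|}$ open cells have $z_U$ in their closure, one for each pattern on $U$. Let $\alpha_U$ give each of them mass $(-1)^\ell$, where $\ell$ is the number of indices in $U$ at which its pattern differs from that of $K_U$. We claim that $\alpha_U(K_V)=\mathbf 1\{U=V\}$.

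- If $U=V$, exactly one of these cells lies in $K_V$, and its mass is $1$.
- If some $i\in U\setminus V$ exists, crossing $H_i$ pairs cells of opposite mass and preserves membership in $K_V$. The total is $0$.
- If $U\subsetneq V$, none of these cells lies in $K_V$. Otherwise $z_U\in\overline{K_V}\setminus\{z_V\}$, so $|z_U-o|>|z_V-o|$. This is impossible because $z_V\in\bigcap_{i\in U}H_i$.

The $\alpha_U$ are therefore linearly independent. Their number equals the number of open cells, so they form a basis, and
$$
\sigma=\sum_{|U|\le d}\sigma(K_U)\,\alpha_U.
$$
The lemma follows from $\|\alpha_U\|_1=2^{|U|}$. ∎

## C Transport from Joint Disparities

We prove Lemma 4. Put $\sigma=\nu-\nu'$, and define $\Phi:\Omega\to L^1(\Pi)$ by $\Phi(s)(h)=h(s)$. Couplings of the images of $\nu,\nu'$ under $\Phi$ lift to $\Omega$ by disintegration. Kantorovich–Rubinstein duality in the separable space $L^1(\Pi)$ therefore gives
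$$
\mathcal W_\Pi(\nu,\nu')=\sup_f\int f\circ\Phi\,d\sigma,
$$
where $f$ ranges over the $1$-Lipschitz functions on $L^1(\Pi)$.

**Predicting one decision from the others.** Let $\mathcal C\subseteq\{0,1\}^n$ have VC dimension at most $d$, and orient its graph as in Section 3.1. Given all coordinates of a point except the $i$-th, guess the missing one as follows. If there is one completion in $\mathcal C$, use it. If there are two, use the head of the edge joining them. If there is none, guess $0$.

For each $x\in\mathcal C$, at most $d$ of the $n$ guesses are wrong. Averaging the construction over all relabelings of the coordinates gives guesses $g_i^{\mathcal C}(x_{-i})\in[0,1]$ that commute with relabeling and satisfy
$$
\sum_{i=1}^n|g_i^{\mathcal C}(x_{-i})-x_i|\le d\qquad(x\in\mathcal C).\tag{10}
$$

Draw $h_1,h_2,\dots$ independently from $\Pi$. For a tuple of rules, let $\mathcal C(\cdot)$ be the set of its patterns with positive $(\nu+\nu')$-mass. This set depends measurably on the tuple. Define $\Phi_n:\Omega\to L^1(\Pi)$ by
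$$
\Phi_n(s)(h)=g_n^{\mathcal C(h_1,\dots,h_{n-1},h)}\big(h_1(s),\dots,h_{n-1}(s)\big).
$$
It depends on $s$ only through the first $n-1$ decisions, so we may also evaluate it on patterns and cells.

Let $N\ge n$ and $\mathbf h=(h_1,\dots,h_N)$. Let $w$ be either $|\sigma_{\mathbf h}|$ or $(\nu+\nu')_{\mathbf h}$. The rules with indices $1,\dots,n-1,N$ are exchangeable, and $w$ commutes with their relabeling. Hence (10) gives
$$
\mathbb E\sum_{x\in\{0,1\}^N}w(x)\,\big|\Phi_n(x)(h_N)-x_N\big|\le\frac dn\,\mathbb E\sum_xw(x).\tag{11}
$$
Taking $N=n$ and the second choice of $w$, we get
$$
\mathbb E\int\|\Phi_n-\Phi\|_{L^1(\Pi)}\,d(\nu+\nu')\le\frac{2d}n.\tag{12}
$$

**Chaining.** Fix a $1$-Lipschitz $f$. Both $\Phi_n$ and $\Phi_{2n}$ are constant on each cell $Q$ of $(h_1,\dots,h_{2n-1})$. Thus
$$
\Big|\int(f\circ\Phi_{2n}-f\circ\Phi_n)\,d\sigma\Big|\le\mathbb E_{h_{2n}}\sum_Q|\sigma(Q)|\,\big|\Phi_{2n}(Q)(h_{2n})-\Phi_n(Q)(h_{2n})\big|.
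$$
Split each $Q$ by $h_{2n}$, and use $|\sigma(Q)|\le|\sigma(Q_0)|+|\sigma(Q_1)|$. On each part, bound the difference of the two guesses by the sum of their distances to the value of $h_{2n}$. Applying (11) twice, with $N=2n$ and $w=|\sigma_{\mathbf h}|$, gives
$$
\mathbb E\Big|\int(f\circ\Phi_{2n}-f\circ\Phi_n)\,d\sigma\Big|\le\Big(\frac d{2n}+\frac dn\Big)\,2D_{2n}=6d\,\frac{D_{2n}}{2n}.
$$
The map $\Phi_1$ is constant and $\sigma(\Omega)=0$, so $\int f\circ\Phi_1\,d\sigma=0$. Sum over $n=1,2,4,\dots$, and use (12) to pass to the limit. Taking the supremum over $f$ proves the lemma. ∎

## D Stretched Grids

A *box* in a grid $X_1\times\dots\times X_d$ is a product of runs of consecutive elements. Put $b_0=1$ and $b_d=b_{d-1}(b_{d-1}+2)$.

**Lemma 5.** *For all $d$ and $n$, there are sets $X_1,\dots,X_d\subset(0,\infty)$ of size $n$ and a number $R_d\geq 1$ with the following property. For every affine $f$, the grid has a partition into at most $b_d$ boxes such that, on each box, either $f$ vanishes identically, or $f$ has constant sign and $\max|f|\le R_d\min|f|$.*

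Intersecting $r$ such partitions gives the property used in Theorem 2(c).

*Proof.* For $d=0$ take $R_0=1$. For the inductive step, put $R=R_{d-1}$ and $M=5R$. Let $X_d=\{M,M^2,\dots,M^n\}$ and $R_d=3M^n$.

Write $f(x)=g(x_1,\dots,x_{d-1})+ax_d$, and let $P$ be a box of the partition for $g$. If $a=0$ or $g$ vanishes on $P$, the single box $P\times X_d$ has the required property. Otherwise let $m=\min_P|g|>0$, and divide $X_d$ into three parts.

- Where $|a|x_d<m/2$, the function $f$ has the sign of $g$, and $m/2\le|f|\le(R+\frac12)m$. This gives at most one box.
- Where $|a|x_d>2Rm$, the function $f$ has the sign of $a$, and $\frac12\le|f|/(|a|x_d)\le\frac32$. This gives at most one box.
- At most one value of $x_d$ remains, because $M>4R$. At this value, $f$ is an affine function of the first $d-1$ coordinates. Intersecting its partition with $P$ gives at most $b_{d-1}$ boxes.

In every case the ratio of the largest to the smallest nonzero value of $|f|$ on a box is at most $R_d$. The total number of boxes is at most $b_{d-1}(b_{d-1}+2)=b_d$. ∎
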